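\documentclass[12pt, a4paper]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\title{A Note on Direct Segmentations:\\ A Short Proof of Kuwahara's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note gives a short, self-contained proof of a theorem of \citet{kuwahara2026} on the price discrimination model of \citet{bbm2015}. Suppose that there are finitely many positive valuations, at least two, each held by a positive mass of consumers. The theorem says that direct segmentations, in which segments charged different prices must have different distributions of valuations, attain the whole surplus triangle exactly when some valuation is not an optimal uniform price. We decompose the aggregate market greedily and move the pieces away from a uniform monopoly price at different rates, which keeps the segments distinct. This one construction replaces the relative interior argument and the case analysis of the original proof.
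\end{abstract}

\section{Introduction}
\citet{bbm2015} show that the pairs of consumer and producer surplus that can arise when a monopolist's market is segmented form a triangle. \citet{kuwahara2026} observes that their result does not automatically carry over to direct segmentations. A segment is identified with its distribution of valuations, so two groups of consumers with the same distribution cannot be given different deterministic prices. He proves that, for an aggregate market with full support on a finite set of at least two positive valuations, direct segmentations still fill the triangle unless every valuation is an optimal uniform price. He also determines the attainable pairs in that exceptional market.

Most of his proof (Lemmas 4--8 of his paper) concerns the base of the triangle, where the monopolist earns only the uniform monopoly profit. It places the aggregate market in the relative interior of a polytope of equal-revenue markets and then separates cases according to the set of optimal uniform prices. The last case requires a second construction, by perturbation.

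In this note we cover the base with one explicit family of segmentations (Section \ref{sec:construction}). We cut the aggregate market into linearly independent layers. For $0\le s\le 1$, a fraction $s^t$ of the $t$-th layer is offered the lowest valuation in that layer, or alternatively the highest, and the rest is offered a uniform monopoly price. Outside the exceptional market there are at least two layers, and two segments can then coincide only if $0<s<1$ and $s=s^2$, which is impossible. This yields both of Kuwahara's results in full (Section \ref{sec:triangle}). The proof needs only elementary linear algebra and the intermediate value theorem. It assumes no result of either paper, not even the surplus triangle theorem.

Several ingredients are borrowed. The equal-revenue markets, the greedy decomposition, pricing at the ends of the support, and mixing with perfect discrimination are due to \citet{bbm2015}. Our Lemmas \ref{lem:above} and \ref{lem:necessary}, which treat the points above the base and the exceptional market, condense the arguments of Lemmas 2 and 3 of \citet{kuwahara2026}. The closest construction that we know is that of \citet{kuang2026}. In a model of strategy-proof segmentation, they merge the greedy layers one at a time into a segment charged the uniform monopoly price, and obtain by continuity the part of the base between uniform pricing and the consumer optimum. Their model does not require distinct distributions. What we add is the use of different rates for different layers, together with linear independence, to keep the segments distinct along the whole base.

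\section{Model}\label{sec:model}
The setting is that of \citet{kuwahara2026}, except that we index objects by valuations and prices rather than by their ranks. A monopolist with zero cost faces a unit mass of consumers with unit demand. Valuations and prices lie in a finite set $V\subset(0,\infty)$ with $|V|\ge 2$. A \emph{market} is an element of $\Delta(V)$. For a vector of consumer masses $y\in\mathbb{R}_+^V$, the price $q\in V$ generates the revenue and the consumer surplus
\[
R_q(y)\triangleq q\sum_{v\ge q}y(v),\qquad C_q(y)\triangleq\sum_{v\ge q}(v-q)\,y(v).
\]
We call $q$ \emph{optimal} for $y$ if $R_q(y)\ge R_r(y)$ for all $r\in V$. Since revenue is linear in $y$, a price that is optimal for several vectors is optimal for their nonnegative combinations.

The \emph{aggregate market} $x^*$ satisfies $x^*(v)>0$ for every $v\in V$. The efficient surplus and the uniform monopoly profit are
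\[
w^*\triangleq\sum_{v\in V}v\,x^*(v),\qquad \pi^*\triangleq\max_{q\in V}R_q(x^*).
\]
We have $w^*>\pi^*$, because one price cannot extract two different positive valuations in full.

A \emph{segmentation} is a finitely supported distribution $\sigma$ over markets with mean $x^*$. It is \emph{direct} if its support consists of pairwise distinct markets $x^q$, indexed by the prices $q$ in some set $A\subset V$, such that $q$ is optimal for $x^q$. The monopolist then charges $q$ in $x^q$, and consumer and producer surplus are
\[
u=\sum_{q\in A}\sigma(x^q)\,C_q(x^q),\qquad \pi=\sum_{q\in A}\sigma(x^q)\,R_q(x^q).
\]

For nonempty $S\subset V$, let $x^S$ be the unique market concentrated on $S$ in which all prices in $S$ earn the same revenue. It is determined by
\[
\sum_{v\ge q}x^S(v)=\frac{\min S}{q}\qquad\text{for all }q\in S.
\]
These tail masses are positive and strictly decreasing, so the support of $x^S$ is exactly $S$. A price outside $S$ either sells nothing or can be raised to the next element of $S$ without losing a buyer. Hence \emph{the optimal prices for $x^S$ are exactly the elements of $S$}. By uniqueness, $x^V$ is the only market for which all prices are optimal.

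We close this section with the greedy decomposition, which is also presented in \citet[Section 2.3.3]{munagala2024}. We include its proof.

\begin{lem}[Greedy decomposition of \citealp{bbm2015}]\label{lem:greedy}
There are nonempty sets $V=S_1\supsetneq\cdots\supsetneq S_n$ and numbers $a_t>0$ such that the \emph{layers} $L_t\triangleq a_t x^{S_t}$ sum to $x^*$. The layers are linearly independent, and $n\ge2$ if $x^*\ne x^V$.
\end{lem}
\begin{proof}
Start from $y=x^*$. As long as $y\neq0$, let $S$ be its support and subtract $a x^S$ from $y$, where $a=\min_{v\in S}y(v)/x^S(v)>0$. The remainder is nonnegative and has a strictly smaller support, so the process ends and gives the decomposition. Each layer has a positive coordinate at which all later layers vanish, which gives linear independence. If $n=1$, then $x^*=a_1x^V$, and $a_1=1$ because both markets have mass one.
\end{proof}

\section{Moving the Layers at Different Rates}\label{sec:construction}
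It is convenient to leave segments unnormalized. A \emph{split} is a family $m=(m^q)_{q\in V}$ of vectors in $\mathbb{R}_+^V$ such that $\sum_q m^q=x^*$ and each $q$ is optimal for $m^q$. Its surplus pair is
\[
(u,\pi)=\Bigl(\sum_{q\in V}C_q(m^q),\ \sum_{q\in V}R_q(m^q)\Bigr).
\]
Call a split \emph{direct} if no two of its nonzero members are proportional. Direct splits and direct segmentations correspond to each other, with the same surplus pair, through $m^q=\sigma(x^q)x^q$ for $q\in A$ and $m^q=0$ otherwise. The next example, which the proofs do not use, shows how we avoid proportional members.

\medskip\noindent
\textbf{Example 1:} Let $V=\{1,2,3\}$ and $x^*=\left(\frac7{12},\frac1{12},\frac13\right)$, so that $\pi^*=1$ and $w^*=\frac74$. The lowest and highest prices are both optimal, which is the last case in the proof of \citet{kuwahara2026}. The layers are $L_1=\left(\frac14,\frac1{12},\frac16\right)$ and $L_2=\left(\frac13,0,\frac16\right)$, and prices $1$ and $3$ are optimal for each. If the same fraction of both layers is offered price $1$ and the rest price $3$, then both groups are proportional to $x^*$. Take instead
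\[
m^1=sL_1+s^2L_2,\qquad m^2=0,\qquad m^3=(1-s)L_1+(1-s^2)L_2.
\]
For $0<s<1$, the first layer is overrepresented in $m^1$ and underrepresented in $m^3$, so the split is direct. Its profit is $1$, and its consumer surplus $\frac5{12}s+\frac13s^2$ runs from $0$ to $\frac34=w^*-\pi^*$ as $s$ runs from $0$ to $1$.

\medskip
For a general $x^*$, take the layers of Lemma \ref{lem:greedy} and fix a price $p\in S_n$, so that $p$ belongs to every $S_t$. Given $s\in[-1,1]$, offer a fraction $|s|^t$ of layer $t$ the price
\[
\min S_t\quad\text{if }s\ge0,\qquad\qquad \max S_t\quad\text{if }s<0,
\]
and offer the rest of that layer the price $p$. (The two prices may be equal.) Let $\lambda_{q,t}$ be the total fraction of layer $t$ that is offered $q$, and define
\[
m^q(s)\triangleq\sum_{t=1}^n\lambda_{q,t}\,L_t.
\]

\begin{lem}\label{lem:base}
Each $m(s)$ is a split with producer surplus $\pi^*$. Every number in $[0,w^*-\pi^*]$ is the consumer surplus of $m(s)$ for some $s\in[-1,1]$.
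\end{lem}
\begin{proof}
Layer $t$ is offered only prices in $S_t$, which are optimal for it, so $m(s)$ is a split. The price $p$ is optimal for every layer, and hence for $x^*$. Producer surplus is therefore $\sum_tR_p(L_t)=R_p(x^*)=\pi^*$.

Consumer surplus is continuous in $s$, including at $s=0$, where the fractions $|s|^t$ vanish. At $s=-1$ no consumer's valuation exceeds her price, so consumer surplus is $0$. At $s=1$ every consumer buys, so it is $w^*-\pi^*$. The intermediate value theorem gives all values in between.
\end{proof}

\section{Surplus Triangle}\label{sec:triangle}
Let $D$ be the set of surplus pairs of direct segmentations, and let
\[
T\triangleq\{(u,\pi): u\ge0,\ \pi\ge\pi^*,\ u+\pi\le w^*\}
\]
be the triangle of \citet{bbm2015}. Recall that $|V|\geq 2$ and that $x^*$ has full support.

\begin{thm}[Theorem 2 of \citealp{kuwahara2026}]\label{thm:main}
$D=T$ if and only if $x^*\ne x^V$.
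\end{thm}

In the exceptional market, all but finitely many points of the base are lost, and nothing else is.

\begin{prop}[Proposition 1 of \citealp{kuwahara2026}]\label{prop:exception}
If $x^*=x^V$, then
\[
D=\{(u,\pi)\in T:\pi>\pi^*\}\ \cup\ \{(C_q(x^*),\pi^*):q\in V\}.
\]
\end{prop}

Both statements are proved in the appendix.

\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{prop:exception}}
We need two lemmas, which also serve for Theorem \ref{thm:main}.

\begin{lem}\label{lem:above}
For every aggregate market, $D$ contains each $(u,\pi)\in T$ with $\pi>\pi^*$.
\end{lem}
\begin{proof}
Put $\alpha=(\pi-\pi^*)/(w^*-\pi^*)\in(0,1]$. Since $0\le u\le w^*-\pi=(1-\alpha)(w^*-\pi^*)$, we have $u=(1-\alpha)u_0$ for some $u_0\in[0,w^*-\pi^*]$. Take a split $m$ with surplus pair $(u_0,\pi^*)$ from Lemma \ref{lem:base}, and mix it with perfect discrimination:
\[
\widetilde m^q\triangleq(1-\alpha)\,m^q+\alpha\,x^*(q)\,x^{\{q\}}.
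\]
This is a split with surplus pair $(1-\alpha)(u_0,\pi^*)+\alpha(0,w^*)=(u,\pi)$. The price $q$ is optimal for the first summand and uniquely optimal for the second, so it is uniquely optimal for $\widetilde m^q$. Positive multiples of a vector have the same optimal prices, so $\widetilde m$ is direct.
\end{proof}

\begin{lem}\label{lem:necessary}
For every aggregate market, $D\subset T$. If $x^*=x^V$, then a direct split with $\pi=\pi^*$ has only one nonzero member.
\end{lem}
\begin{proof}
Let $m$ be a direct split with surplus pair $(u,\pi)$. Then $u\ge0$, and $u+\pi\le w^*$ because $u+\pi$ is the total valuation of the consumers who buy. For every $r\in V$,
\[
\pi-R_r(x^*)=\sum_{q\in V}\bigl(R_q(m^q)-R_r(m^q)\bigr),
\]
and each term on the right is nonnegative. Hence $\pi\ge\pi^*$.

If $x^*=x^V$ and $\pi=\pi^*$, the left side vanishes for every $r$, and so does each term on the right. Then all prices are optimal for every $m^q$, so every $m^q$ is a multiple of $x^V$. Since $m$ is direct, only one of them is nonzero.
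\end{proof}

Now let $x^*=x^V$. By Lemmas \ref{lem:above} and \ref{lem:necessary}, the set $D$ consists of the points of $T$ with $\pi>\pi^*$ and the surplus pairs of the unsegmented market under an optimal price. Every $q\in V$ is optimal and gives the pair $(C_q(x^*),\pi^*)$. This proves Proposition \ref{prop:exception}.\qed

\subsection{Proof of Theorem \ref{thm:main}}
If $x^*=x^V$, then $D$ has finitely many points with $\pi=\pi^*$ by Proposition \ref{prop:exception}, whereas $T$ has infinitely many because $w^*>\pi^*$. Hence $D\ne T$.

Let $x^*\ne x^V$, so that $n\ge2$. By Lemmas \ref{lem:base}, \ref{lem:above} and \ref{lem:necessary}, it remains only to show that every $m(s)$ is direct. Suppose that $m^q(s)=c\,m^r(s)\ne0$ for some prices $q\ne r$ and some $c>0$. The layers are linearly independent, so
\begin{equation}\label{eq:proportional}
\lambda_{q,t}=c\,\lambda_{r,t}\qquad\text{for all }t.
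\end{equation}
Thus $q$ and $r$ are offered to positive fractions of exactly the same layers, and of at least one. A layer receives two different prices only if $0<|s|<1$, and one of the two is then $p$; by symmetry, say $r=p$. Since $\lambda_{p,t}\ge1-|s|^t>0$, every layer receives $p$, and hence also $q$. Therefore $\lambda_{q,t}=|s|^t$ and $\lambda_{r,t}=1-|s|^t$ for all $t$, and \eqref{eq:proportional} becomes $|s|^t=c/(1+c)$. Taking $t=1$ and $t=2$ gives $|s|=|s|^2$, which contradicts $0<|s|<1$. So every $m(s)$ is direct, and $D=T$.\qed

\end{document}
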